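# Linear Stochastic Approximation: Can One Tell Whether a Universal Step-Size Exists?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lakshminarayanan and Szepesvári asked when constant step-size averaged linear stochastic approximation has *i)* a single stepsize that works for a whole class of problems and *ii)* a worst-case mean squared error of $C/t$ over that class. For i.i.d. data with finite second moments in a fixed dimension, we give a necessary and sufficient algebraic condition for each property. For semialgebraic classes of finitely supported laws, this makes both questions decidable. They remain decidable under Markov noise with a bounded number of states.

We then show that both questions become undecidable when only the mixing time of the chain is bounded. This holds already for on-policy TD(0) along a single trajectory, with 14 bounded features, zero rewards and mixing time at most 2500, for classes whose discount factors approach one. Every class in our reduction has a worst-case $C/t$ error under i.i.d. sampling.

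## 1 Introduction

Least-squares regression and linear value estimation (LVE) both amount to solving $\mathbf E[A_t]\theta=\mathbf E[b_t]$ from a stream of samples $(A_t,b_t)\in\mathbb R^{d\times d}\times\mathbb R^d$. One of the cheapest methods for this task is *constant stepsize averaged linear stochastic approximation* (CALSA):

$$\theta_t=\theta_{t-1}+\alpha(b_t-A_t\theta_{t-1}),\qquad \hat\theta_t=\frac1{t+1}\sum_{s=0}^t\theta_s. \tag{1}$$

For regression, Bach and Moulines [1] showed that $\alpha$ can be set from a bound on the data. The prediction error is then at most $C/t$, however poorly conditioned the problem is.

Lakshminarayanan and Szepesvári [11] asked which other classes of problems share these two properties. For i.i.d. data they gave examples on both sides, together with a sufficient condition for a universal stepsize, called admissibility. They deduced that $1/B^2$ is a universal stepsize for on-policy TD(0) with features bounded by $B$, for every discount factor. They left Markov noise open. Later work has supplied further sufficient conditions, notably a conditioning-free $C/t$ bound for TD(0) with i.i.d. samples [10].

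We ask whether there is a criterion that settles the two questions for *every* class. The answer depends on the noise.

1. **Two-sided Instance Dependent Bounds** (Section 3): For i.i.d. data, an explicit algebraic expression in the first two moments determines the best constant in a $C/t$ bound, up to a factor $O(d^2)$ (Theorem 1). No symmetry, noise structure or restriction on the stepsize is assumed.

2. **Problem Landscape** (Section 4): In a fixed dimension, this gives necessary and sufficient conditions for both properties. For semialgebraic classes, the stepsizes with either property can be computed. When the worst-case error is polynomially bounded and is not $O(t^{-2})$, its exact exponent is rational and computable (Theorem 2). Theorem 2 also covers Markov noise with a bounded number of states.

3. **Reinforcement Learning** (Section 5): With a bounded mixing time but no bound on the number of states, both questions are undecidable. This is so even for subclasses of the on-policy class of [11], with discount factors approaching one (Theorem 3 and Corollary 4). Thus no refinement of admissibility that an algorithm can verify is both necessary and sufficient under Markov noise.

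The third result is our main one. Markov sampling is often treated as i.i.d. sampling slowed down by the mixing time. For classes that come arbitrarily close to singularity, where universality is hardest to achieve, this view fails.

**Notation:** We write $\|x\|$ for the Euclidean norm and $\|x\|_Q^2=x^\top Qx$. SPD and PSD stand for symmetric positive definite and symmetric positive semidefinite. A matrix is *Hurwitz* if its eigenvalues have positive real parts. The *mixing time* of a chain is the least $k$ such that, from every state, the law after $k$ steps is within $1/4$ of the stationary law in total variation.

## 2 Problem Setup and Examples

An *instance* consists of a law $P$ for $(A_t,b_t)$, a weight matrix $Q$ and an initial point $\theta_0$. A *class* $\mathcal P$ is a set of instances of a common dimension $d$.

**Assumption 1.** *$P$ has finite second moments, $A=\mathbf E[A_t]$ is Hurwitz, and $Q$ is SPD.*

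Let $\theta_*=A^{-1}\mathbf E[b_t]$, $e_t=\theta_t-\theta_*$ and $\mathrm{MSE}_t=\mathbf E\|\hat\theta_t-\theta_*\|_Q^2$.

The law $P$ does not say how the samples depend on each other. In the *i.i.d. realization* they are independent. In a *Markov realization*, the sample at time $t$ has law $P$ and is a function of $(X_{t-1},X_t)$, where $(X_t)_{t\ge0}$ is a stationary irreducible chain with finitely many states. Given a set of allowed realizations, let $\varepsilon_t$ be the supremum of $\mathrm{MSE}_t$ over all instances in $\mathcal P$ and all their allowed realizations.

**Definition 1.** *A stepsize $\alpha>0$ is* universal *if $\mathrm{MSE}_t=O(1/t)$ for each instance and allowed realization, with a constant that may depend on both. It is* uniformly fast *if $\varepsilon_t\le C/(t+1)$ for some $C$ and all $t\ge0$.*

In [11] the word "universal" is also used for the property $\varepsilon_t\to0$. Theorems 2 and 3 cover that reading too.

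**Example 1** (Linear value estimation). Here $P$ is specified by a discount factor $\gamma\in(0,1)$ and the law of a transition $(\phi_t,\phi_t',r_t)$. With $A_t=\phi_t(\phi_t-\gamma\phi_t')^\top$ and $b_t=r_t\phi_t$, recursion (1) is averaged TD(0).

A *trajectory realization* is a Markov realization in which $\phi_t=\phi(X_{t-1})$ and $\phi_t'=\phi(X_t)$ for some feature map $\phi$, and the transitions have the given law. This is ordinary on-policy learning along one trajectory. Different states may share a feature vector.

The class $\mathrm{SOFS}(B)$ of [11] is defined by $\|\phi_t\|\le B$ and $\mathbf E[\phi_t\phi_t^\top]=\mathbf E[\phi_t'\phi_t'^\top]$.

To ask algorithmic questions we need a format for classes.

**Definition 2.** *A class is* finitely described *if its laws have at most $k$ atoms, for a given $k$, and the allowed values of the atoms, their probabilities, $Q$, $\theta_0$ (and $\gamma$, in LVE) form a semialgebraic set given by a formula with rational coefficients.*

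Under i.i.d. sampling the restriction to finitely many atoms is mild. The error depends on $P$ only through its first two moments. By Carathéodory's theorem, finitely many moments can be matched with a bounded number of atoms from the support. Hence any class defined by semialgebraic constraints on the support and on finitely many moments is covered. This includes the classes ROT, SPD, SPDSN and SOFS of [11], in each fixed dimension.

## 3 Instance Dependent Bounds

In this section the data is i.i.d. Put

$$G_t=\begin{bmatrix}I-\alpha A_t&\alpha(b_t-A_t\theta_*)\\0&1\end{bmatrix},\qquad \tilde e_0=\begin{bmatrix}e_0\\1\end{bmatrix}.$$

For $u\in(0,1]$, which plays the role of $1/t$, consider the linear equation

$$\tilde\Gamma=\tilde e_0\tilde e_0^\top+(1-u)\,\mathbf E[G_t\tilde\Gamma G_t^\top]. \tag{2}$$

If (2) has a PSD solution, it has a least one. Let $\Gamma(u)$ be the upper left $d\times d$ block of that solution and set

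$$R(u)=u^2\,\mathrm{tr}\Big[Q\Big(2\big(uI+(1-u)\alpha A\big)^{-1}-I\Big)\Gamma(u)\Big]. \tag{3}$$

If (2) has no PSD solution, set $R(u)=\infty$. For $\beta\le2$ define

$$C_\beta=\sup_{t\ge0}\,(t+1)^\beta\,\mathrm{MSE}_t,\qquad R_\beta=\sup_{0<u\le1}u^{-\beta}R(u).$$

**Theorem 1.** Under Assumption 1 and i.i.d. sampling, for every $\alpha>0$ and $\beta\le2$,

$$\frac{R_\beta}{\lceil2-\beta\rceil!}\ \le\ C_\beta\ \le\ 3\cdot2^{3-\beta}N\,R_\beta,\qquad N=(d+1)(2d+1).$$

In particular, $R_1\le C_1\le12NR_1$.

The factor between the two sides depends only on $d$ and $\beta$, so it survives a supremum over any class. We do not claim that its dependence on $d$ is sharp.

The formula also shows which feature of regression matters. Suppose that $A$ is SPD, $Q=A$ and $\alpha\|A\|\le1$. Diagonalizing $A$ in (3) shows that $R(u)/u$ is within a factor 2 of

$$\alpha^{-1}\,\mathrm{tr}\big[\min(I,\alpha A/u)\;u\Gamma(u)\big],$$

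where the minimum acts on eigenvalues. The matrix $u\Gamma(u)$ is a discounted average of $\mathbf E[e_te_t^\top]$. So in this case a uniform $C/t$ bound says precisely that the *unaveraged* iterates are bounded in mean square, on average over time, in the directions that have had time to relax. Structured noise is one way to ensure this.

## 4 Problem Landscape

Theorem 1 answers both questions for an arbitrary class under i.i.d. sampling:

$$\alpha\text{ is universal}\iff R_1<\infty\text{ on every instance},$$

$$\alpha\text{ is uniformly fast}\iff\sup\nolimits_{\mathcal P}R_1<\infty.$$

The integer variable $t$ no longer appears in these conditions, which makes them effective.

**Theorem 2.** Let $\mathcal P$ be a finitely described class satisfying Assumption 1. Allow either the i.i.d. realization, or all Markov (or all trajectory) realizations with at most $n$ states and mixing time at most $\tau$, where $n$ and $\tau$ are given.

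*i)* Consider the set of universal stepsizes, the set of uniformly fast stepsizes, and the set of stepsizes for which $\varepsilon_t$ is always finite and tends to zero. Each is a finite union of points and intervals, and an algorithm computes it.

*ii)* For each $\alpha>0$, exactly one of the following holds:

- (a) there are no $C,k$ such that $\varepsilon_t\le C(t+1)^k$ for all $t$;
- (b) $\varepsilon_t\le C(t+1)^{-2}$ for some $C$ and all $t$;
- (c) there is a rational $\beta<2$ such that $\varepsilon_t\le C(t+1)^{-\beta}$ for some $C$ and all $t$, and $\limsup_t t^\beta\varepsilon_t>0$.

For rational $\alpha$, an algorithm finds the case and the exponent $\beta$.

For example, no such class has a worst-case error of order $(\log t)/t$ or $1/\log t$ at a constant stepsize.

## 5 Universal stepsizes in LVE

Function approximation is used because the state space is too large to enter the analysis. Guarantees for TD(0) therefore bound the mixing time and not the number of states. We now drop the bound $n$ from Theorem 2.

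A *Post system* is a list of five pairs of words $(g_a,h_a)$, $a=1,\dots,5$. It is *solvable* if $g_{a_1}\cdots g_{a_k}=h_{a_1}\cdots h_{a_k}$ for some nonempty sequence $a_1,\dots,a_k$. Solvability of such systems is undecidable [14].

**Theorem 3.** Fix $\tau\ge2500$. There is an algorithm that turns a Post system into a finitely described class $\mathcal P\subset\mathrm{SOFS}(\sqrt5)$ satisfying Assumption 1, with $d=14$, zero rewards, $Q=(A+A^\top)/2$, and $\theta_0$ ranging over the unit ball. The laws in $\mathcal P$ form a one-parameter family along which $\gamma\to1$. The following hold.

*i)* Under i.i.d. sampling, $\varepsilon_t\le1/(\alpha(t+1))$ for every $\alpha\le1/10$.

*ii)* If the system is not solvable, then for every $\alpha\le1/4$, every instance, and every trajectory realization with mixing time at most $\tau$,
$$\mathrm{MSE}_t\le\frac{C}{\alpha(t+1)},$$
where $C$ depends only on $\tau$.

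*iii)* If the system is solvable, then for every $\alpha>0$ some instance has a trajectory realization with mixing time at most 2500 for which $\limsup_t\mathrm{MSE}_t=\infty$.

**Corollary 4.** Fix $\tau\ge2500$ and allow all trajectory realizations with mixing time at most $\tau$. For finitely described subclasses of $\mathrm{SOFS}(\sqrt5)$ in dimension 14, it is undecidable whether a universal stepsize exists. The same holds for the existence of a uniformly fast stepsize, and for universality of the stepsize $1/B^2=1/5$. In each case the positive instances are not recursively enumerable.

*Proof.* By Theorem 3, each property holds for the constructed class exactly when the Post system is unsolvable. The solvable systems form an enumerable but undecidable set, so the unsolvable ones are not enumerable. $\square$

Consequently, any sufficient condition whose certificates can be checked by an algorithm misses some class that has a uniformly fast stepsize. Letting $\gamma$ approach one is part of the construction, and we make no claim about classes in which $\gamma$ stays away from one.

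The proof rests on a small defect of online TD. If $\gamma=1$ and the weights are held fixed, the TD errors around a closed path sum to zero. When the weights are updated along the way, a remainder of order $\alpha$ is left, and the weight $z$ of a nearly constant feature accumulates these remainders.

We arrange for twelve other weights to compute on a small copy of $z$, following a program given by the order in which the trajectory traverses certain loops. Only one loop leaves a significant remainder, and it can increase $|z|$ only if the program has found a solution of the Post system. A rapidly mixing chain rarely completes a long program. This suffices, because an interrupted program costs far less than a completed one gains.

## 6 Related Work

**CALSA analysis:** Averaging goes back to Ruppert and to Polyak and Juditsky [16]. Exact second-moment recursions were used by Défossez and Bach [7] for regression and by Hu and Syed [8] for TD methods on a given finite chain. The step added here is a comparison between the error and its generating function that is uniform over instances. It is in the spirit of the Kreiss matrix theorem. Its main tool, Lemma 5, is a discrete form of an inequality for shift-invariant spaces due to Borwein and Erdélyi [6].

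**Error bounds for TD:** Kobeissi and Berthier [10] prove a conditioning-free $C/t$ bound for on-policy TD(0) with i.i.d. samples and $\alpha<2(1-\gamma)/(1+\gamma)^2$. Finite-time bounds under Markov sampling include [3, 12, 17], whose $1/t$ rates depend on the conditioning. Huo et al. [9] study the bias that Markov noise causes at a constant stepsize. Our obstruction is different: with zero rewards, every update fixes $\theta_*$. To our knowledge, no earlier work characterizes the classes that have the two properties, or shows that no effective characterization exists. The discrepancy between predictions made before and after an online TD update is well known [18, 19].

**Undecidability:** Blondel and Tsitsiklis [5] proved that boundedness of all products of given matrices is undecidable. There the matrices and the switching are unrestricted. Here the matrices are on-policy TD updates, the stepsize is free, and the switching must mix rapidly and have a prescribed law of transitions. The encoding of words by matrices follows Paterson [15], and the quadratic test for equality is used by Blondel and Canterini [4].

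**Conclusion:** For i.i.d. data in a fixed dimension, the reach of constant stepsizes and averaging is described by the single function (3). For Markov data with bounded mixing time and arbitrarily many states, no effective description exists, even for on-policy TD(0). An i.i.d. criterion with the sharp dependence on the dimension remains open.

## A Proofs for Section 3

**Lemma 5.** Let $V$ be a space of real sequences of dimension at most $N$ that is closed under $f\mapsto f(\cdot+1)$. Then for all $f\in V$ and $t\ge0$,
$$|f(t)|\le\frac N{t+1}\sum_{s=0}^{2t}|f(s)|.$$

*Proof.* Restrict $V$ to $\{0,\dots,t\}$ and use the $\ell^1$ norm. By Auerbach's lemma, the restricted space has a basis $(f_i)$ of unit vectors in which every coefficient of any $f$ is at most $\|f\|_1$ in modulus. Thus $|f(s)|\le\|f\|_1\sum_i|f_i(s)|$. Since $\sum_s\sum_i|f_i(s)|\le N$, some $s_0\le t$ has $\sum_i|f_i(s_0)|\le N/(t+1)$. Apply the resulting bound at $s_0$ to $f(\cdot+t-s_0)\in V$. $\square$

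*Proof of Theorem 1.* Put $S_t=\sum_{s\le t}e_s$ and $F_t=\mathbf E\|S_t\|_Q^2=(t+1)^2\mathrm{MSE}_t$. Let $T$ be independent of the data, with $\mathbf P(T\ge s)=(1-u)^s$. We first show that

$$R(u)=u^2\,\mathbf E[F_T]=u^3\sum_{t\ge0}(1-u)^tF_t. \tag{4}$$

The vector $\tilde e_t=(e_t,1)$ satisfies $\tilde e_t=G_t\tilde e_{t-1}$. Iterating (2) shows that every PSD solution dominates the partial sums of $\sum_s(1-u)^s\mathbf E[\tilde e_s\tilde e_s^\top]$. So a PSD solution exists exactly when this series converges, and the sum is then the least one. If the series diverges, both sides of (4) are infinite, because $\mathbf E\|e_s\|_Q^2\le2F_s+2F_{s-1}$.

Otherwise, the series
$$Y=\sum_{s,j\ge0}(1-u)^{s+j}\,\mathbf E[e_{s+j}e_s^\top]$$
converges absolutely. Indeed, by Cauchy–Schwarz its terms with a given $j$ have total size $O((1-u)^{j/2})$. Expanding the square gives $\mathbf E[F_T]=\mathrm{tr}[Q(2Y-\Gamma(u))]$. The conditional mean of $e_t$ given the past is $(I-\alpha A)e_{t-1}$, so
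$$Y=\Gamma(u)+(1-u)(I-\alpha A)Y.$$
The matrix $uI+(1-u)\alpha A$ is Hurwitz and hence invertible. This proves (4).

**Lower bound:** Let $\kappa=2-\beta$ and $k=\lceil\kappa\rceil$. The $k$th rising factorial moment of $T+1$ is $k!\,u^{-k}$. By Jensen's inequality, $\mathbf E(T+1)^\kappa\le k!\,u^{-\kappa}$. Since $F_t\le C_\beta(t+1)^\kappa$, (4) gives $R_\beta\le k!\,C_\beta$.

**Upper bound:** The vector $\chi_t=(S_t,e_t,1)\in\mathbb R^{2d+1}$ evolves through multiplication by i.i.d. matrices. So $\mathbf E[\chi_t\chi_t^\top]$ evolves by a fixed linear map on the symmetric matrices, a space of dimension $N$. Hence $(F_t)$ lies in a space to which Lemma 5 applies. Take $u=1/(2t+1)$, so that $(1-u)^s\ge1/3$ for $s\le2t$. Then
$$F_t\le\frac{3N}{t+1}\sum_s(1-u)^sF_s\le\frac{3N}{t+1}R_\beta(2t+1)^{\kappa+1}\le3\cdot2^{\kappa+1}NR_\beta(t+1)^\kappa.\qquad\square$$

## B Proof of Theorem 2

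For a Markov realization with at most $n$ states, define $R$ by (4). The matrices $\mathbf E[\chi_t\chi_t^\top\mathbf 1\{X_t=x\}]$, indexed by the states $x$, evolve by a fixed linear map that preserves positive semidefiniteness. The two bounds just proved therefore hold with $nN$ in place of $N$.

As in Appendix A, the discounted sum of these matrices is the least PSD solution of a linear equation, and $R(u)=\infty$ if there is none. Otherwise $R(u)/u^3$ is a linear function of that solution. The constraints on the realization are semialgebraic. They concern irreducibility, stationarity, the mixing time, the law of a sample and, where required, the trajectory property.

In every case of the theorem, then, $R(u)$ is a semialgebraic function of $u$, $\alpha$ and finitely many parameters that range over a semialgebraic set. By the Tarski–Seidenberg theorem, quantifiers over such parameters can be eliminated effectively [2]. In particular, $g(u)=\sup R(u)$, taken over instances and realizations, is semialgebraic with values in $[0,\infty]$.

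**Part (ii):** If $g(u)=\infty$ for some $u$, the lower bound of Theorem 1 gives (a). Suppose that $g$ is finite. By (4), $g(u)/u^3$ is nonincreasing, so $g$ is bounded on every interval $[u_0,1]$.

A nonnegative semialgebraic function either vanishes near $0$ or satisfies $g(u)\sim cu^\beta$ with $c>0$ and $\beta$ rational, by Puiseux's theorem [2]. If $g$ vanishes near $0$ or $\beta\ge2$, the upper bound of Theorem 1 gives (b). If $\beta<2$, it gives $\varepsilon_t\le C(t+1)^{-\beta}$. Moreover,
$$g(u)\le u^2\,\mathbf E[(T+1)^2\varepsilon_T], \tag{5}$$
so $\varepsilon_t=o(t^{-\beta})$ would imply $g(u)=o(u^\beta)$. This proves (c).

The three cases are first-order conditions on $g$. In case (c), we find $\beta$ by running through the rationals and deciding for each whether $g(u)u^{-\beta}$ is bounded above and away from zero near $0$.

**Part (i):** A stepsize is universal exactly when, for every instance and realization, there is a $C$ with $R(u)\le Cu$ for all $u$. It is uniformly fast exactly when one $C$ serves for all of them. By part (ii) and (5), $\varepsilon_t$ is always finite and tends to zero exactly when $g$ is finite and $g(u)\to0$ as $u\to0$. All three are first-order conditions on $\alpha$, and quantifier elimination finishes the proof. $\square$

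## C Proofs for Section 5

In this appendix $|\cdot|$ denotes the maximum norm and the operator norm it induces. The constants $C,c>0$, and those in $O(\cdot)$, depend only on $\tau$.

### C.1 The class

We may assume that the words of the Post system are over the digits $\{1,2\}$. For a sequence $\omega=a_1\cdots a_k$, let $U$ and $V$ be the base-3 values of $g_{a_1}\cdots g_{a_k}$ and $h_{a_1}\cdots h_{a_k}$. Put
$$m(\omega)=\big(1-2(U-V)^2,\ U,\ V,\ U^2,\ UV,\ V^2\big).$$
These six functions form a basis of the polynomials of degree at most two in $(U,V)$, and appending a letter changes $(U,V)$ affinely. So we can compute rational matrices $M_a$, with entries in $[-1,1]$, such that $M_am(\omega)$ is a positive multiple of $m(\omega a)$. The empty sequence has $m=(1,0,\dots,0)$. For nonempty $\omega$, we have $m_1(\omega)>0$ exactly when $\omega$ is a solution.

The parameter of the class is $\rho\in(0,\rho_0]$. Here $\rho_0\le10^{-6}$ is a sufficiently small rational number that depends only on $\tau$. Set
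$$\ell=\rho^6,\qquad\mu=\rho^{11},\qquad\gamma=1-\mu,\qquad\text{so that }\ell^2=\rho\mu.$$
Write $\theta=(w,z)$ with $w=(x,y,q)\in\mathbb R^6\times\mathbb R^6\times\mathbb R$ and $z\in\mathbb R$. The twelve coordinates of $x$ and $y$ are called *registers*. Let $\mathbf e_k$ denote a coordinate vector in the space of $w$.

We build a directed graph whose vertices carry features. A *junction* is a vertex with feature $(0,1)$. An *excursion* is a path of three edges between junctions, whose two inner vertices have features $(p,1)$ and $(p',1+\lambda)$. Inner vertices never count as junctions. To an excursion we attach the matrix
$$L=(I-\alpha p'p'^\top)\big(I+\alpha p(p'-p)^\top\big).$$
There are five kinds. In the table, $i\ne j$ and $k$ are registers and $|b|\le1$.

| Excursion | $p$ | $p'$ | $\lambda$ | Action of $L$ |
|---|---|---|---|---|
| leak$(k,b)$ | $0$ | $b\mathbf e_k$ | $0$ | $w_k\leftarrow(1-\alpha b^2)w_k$ |
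| move$(i,j,b)$ | $\mathbf e_i$ | $b\mathbf e_j$ | $0$ | $w_i\leftarrow(1-\alpha)w_i+\alpha bw_j$, then $w_j\leftarrow(1-\alpha b^2)w_j$ |
| load | $\mathbf e_{x_1}$ | $0$ | $\ell$ | $x_1\leftarrow(1-\alpha)x_1$ |
| pay | $4\rho\mathbf e_{y_1}$ | $3\rho\mathbf e_{y_1}$ | $0$ | $y_1\leftarrow(1-4\alpha\rho^2)(1-9\alpha\rho^2)y_1$ |
| guard | $0$ | $2\mathbf e_q$ | $-\mu$ | $q\leftarrow(1-4\alpha)q$ |

The graph consists of ten loops that share one junction, *home*, and are otherwise disjoint.

- IDLE is a single edge from home to home.
- WIPE performs leak$(k,1)$ for every register $k$, and then guard.
- LOAD performs load, and then leak$(k,1)$ for every register $k\ne x_1$.
- PAY performs pay, and then leak$(k,2\rho)$ and leak$(k,3\rho)$ for every register $k\ne y_1$.
- APPLY$_a$, for $a=1,\dots,5$, runs through the 36 pairs of a register $i$ of $y$ and a register $j$ of $x$. With $b$ the corresponding entry of $M_a$, it performs move$(i,j,b)$, then leak$(k,1)$ for all $k\ne i$, then leak$(k,b)$ for all $k\ne j$.
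- COPY is like APPLY$_a$, with $x$ and $y$ exchanged and the identity in place of $M_a$.

The longest loop has $36\cdot23\cdot3=2484$ edges.

Finally, we make the features identify the vertices. To the last feature coordinate of each vertex we add a *tag*, which is a distinct rational multiple of $\rho^{12}$ in $(0,\rho^{12}]$. Home and the second inner vertex of guard are left untagged. The last coordinates are now pairwise distinct.

Consider the walk that, at home, chooses PAY with probability $\rho$, each of the other eight non-idle loops with probability $10^{-6}$, and IDLE otherwise. Let $P_\rho$ be the stationary law of two consecutive features, with zero rewards.

The class $\mathcal P$ consists of the laws $P_\rho$, with $Q=(A+A^\top)/2$ and $\|\theta_0\|\le1$. It is finitely described, it lies in $\mathrm{SOFS}(\sqrt5)$, and $\theta_*=0$. By stationarity,

$$\|\theta\|_Q^2=\mu\,\mathbf E\langle\phi_t,\theta\rangle^2+\tfrac\gamma2\,\mathbf E\langle\phi_t-\phi_t',\theta\rangle^2\le C(|w|^2+\mu z^2). \tag{6}$$

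The features span $\mathbb R^{14}$, so $Q$ is SPD and $A$ is Hurwitz. Every trajectory realization of $P_\rho$ follows the edges of the graph, although its choices of loops may be dependent.

The coordinate $q$ changes only on the last edge of WIPE, where the TD error is exactly $-2q$. So $q$ is multiplied by $1-4\alpha$ there, whatever the other coordinates are.

### C.2 The effect of excursions and loops

**Lemma 6.** Let $\alpha\le1/2$. An excursion takes $(w,z)$ to $(w^+,z^+)$, where
$$w^+=Lw+\alpha\ell z\,\mathbf e_{x_1}\mathbf 1\{\text{load}\}+\alpha\,O(\ell|w|+\mu|z|),$$
$$z^+=(1-3\alpha\mu)z+12\alpha^2\rho^3y_1\mathbf 1\{\text{pay}\}+\alpha\,O(\ell|w|+\rho\mu|z|).$$
During the excursion the iterate moves by $\alpha\,O(|w|+\ell|z|)$.

*Proof.* The tags change each update by $\alpha\,O(\rho\mu|\theta|)$, which the error terms absorb. We therefore ignore them. The three TD errors and updates are
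$$\begin{aligned}
\delta_1&=\gamma\langle p,w\rangle-\mu z,&z_1&=z+\alpha\delta_1,\\
\delta_2&=\langle\gamma p'-p,w\rangle+(\gamma\lambda-\mu)z_1,&z_2&=z_1+\alpha\delta_2,&w_2&=w+\alpha\delta_2p,\\
\delta_3&=-\langle p',w_2\rangle-(\lambda+\mu)z_2,&z^+&=z_2+\alpha(1+\lambda)\delta_3,&w^+&=w_2+\alpha\delta_3p'.
\end{aligned}$$
Each $\delta_i$ is $O(|w|+\ell|z|)$, which gives the last claim. It follows that
$$\delta_2=\langle p'-p,w\rangle+\ell z\mathbf 1\{\text{load}\}+O(\ell|w|+\mu|z|).$$
Since $|\lambda+\mu|\le\mu$ whenever $p'\ne0$, the formula for $w^+$ follows.

For $z^+$, add the TD errors:
$$\delta_1+\delta_2+\delta_3=-\alpha\delta_2\langle p,p'\rangle-\mu(z+z_1+z_2)-\mu\langle p+p',w\rangle-\lambda(\mu z_1+\alpha\delta_2).$$
The last three terms, together with $\lambda\delta_3$, sum to $-3\mu z+O(\ell|w|+\ell^2|z|)$. The first term vanishes except in pay. There, $\langle p,p'\rangle=12\rho^2$ and $\delta_2=-\rho y_1+O(\ell|w|+\mu|z|)$. $\square$

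Lemma 6 suggests comparing $w$ with $\ell zv$, where the *ideal state* $v$ is updated at each excursion by
$$v\leftarrow Lv+\alpha\mathbf e_{x_1}\mathbf 1\{\text{load}\}. \tag{7}$$
Its $q$-coordinate will always be zero.

**Lemma 7.** Let $\alpha\le1/2$ and start (7) at home with $v=0$.

*(i)* Every $L$ has $|L|\le1$, and $|v|\le1$ at all times.

*(ii)* If the Post system is unsolvable, then $v_{y_1}\le0$ at every visit to home.

*(iii)* If it is solvable, there are $c_0>0$ and a finite sequence $W$ of WIPE, LOAD, APPLY and COPY loops that takes every ideal state with $|v|\le1$ to one with $v_{y_1}\ge c_0$. Both $W$ and $c_0$ may depend on $\alpha$ and on the system, but not on $\rho$.

*Proof.* Part (i) is read off the table.

Put $h=\alpha/(1-\alpha)$. On the registers, move$(i,j,b)$ and the leaks that follow it act as
$$(1-\alpha)(1-\alpha b^2)\,(I+hb\,\mathbf e_i\mathbf e_j^\top).$$
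Within one APPLY or COPY loop, any two of the matrices $\mathbf e_i\mathbf e_j^\top$ have product zero. So, up to positive scalar factors, the loops act on the registers $(x,y)$ of $v$ as follows:
$$\text{APPLY}_a:\ (x,\,y+hM_ax),\qquad\text{COPY}:\ (x+hy,\,y),\qquad\text{LOAD}:\ (x+h\,m(\emptyset),\,y).$$
IDLE, WIPE and PAY act as positive scalars.

Hence, at home, $x$ is a nonnegative combination of vectors $m(\omega)$, and $y$ is a nonnegative combination of those with $\omega$ nonempty. This proves (ii).

For (iii), start from the state $(\alpha\,m(\emptyset),0)$ that LOAD produces from $0$. Let $\mathcal K$ be the closure of the set of positive multiples of the states reachable from it by APPLY and COPY loops. Repeating one loop $n$ times, rescaling and letting $n\to\infty$ shows that $\mathcal K$ is invariant under
$$(x,y)\mapsto(0,M_ax)\qquad\text{and}\qquad(x,y)\mapsto(y,0).$$
So $\mathcal K$ contains $(0,m(\omega))$ for a solution $\omega$, and some reachable state has $y_1=2c_0>0$. Let $W$ consist of $n$ WIPE loops with $(1-\alpha)^n\le c_0$, then LOAD, then the loops that lead to this state. By (i), the initial state changes the final $y_1$ by at most $c_0$. $\square$

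### C.3 Tracking the ideal state

Fix $\alpha\le1/2$ and a trajectory realization with mixing time at most $\tau$. Let $\mathcal F_t=\sigma(X_0,\dots,X_t)$. Let $t_0<2484$ be the time of the first visit to home, so that $|\theta_t|\le C$ for $t\le t_0$.

For $t\ge t_0$, let $(w_t,z_t)$ be the iterate at the latest visit to a junction up to time $t$. Let $v_t$ be the ideal state at that visit, started from $v_{t_0}=0$, and put $\Delta_t=w_t-\ell z_tv_t$. Set all these quantities to zero for $t<t_0$. We also define three quantities that describe what ends at time $t$.

- $L_t$ is the matrix of the excursion that ends at time $t$, or $I$ if none does.
- $k_t$ is $3$ if an excursion ends, $1$ if IDLE ends, and $0$ otherwise.
- $\eta_t$ is the $y_1$-coordinate of $v_{t-1}$ if a pay excursion ends, and $0$ otherwise.

Pay is the first excursion of its loop, so $\eta_t$ is a value that $v_{y_1}$ takes at home. Substituting $w=\ell zv+\Delta$ in Lemma 6 gives, for $t>t_0$,

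$$z_t=(1-\alpha\mu k_t+12\alpha^2\rho^9\eta_t)z_{t-1}+\alpha\rho\,O(|\Delta_{t-1}|+\mu|z_{t-1}|), \tag{8}$$

$$\Delta_t=L_t\Delta_{t-1}+\alpha\,O(\rho|\Delta_{t-1}|+\mu|z_{t-1}|). \tag{9}$$

The error in (9) includes the term $-\ell(z_t-z_{t-1})v_t$, which is bounded using (8) and $\ell\rho^9\le\mu$.

**Lemma 8.** If $\alpha\le1/4$, then for $t\ge s$,
$$\mathbf E\big[|L_t\cdots L_{s+1}|\;\big|\;\mathcal F_s\big]\le Ce^{-c\alpha(t-s)}.$$
For $\alpha\le1/2$, the same bound holds on the subspace $q=0$.

*Proof.* The first inner vertex of WIPE has stationary probability at least $\pi_0=10^{-6}/2484$. After $j\tau$ steps the chain is within $2^{-j}$ of stationarity, from any state [13, Section 4.5]. Choose $j$ with $2^{-j}\le\pi_0/2$.

Given $\mathcal F_s$, the walk is at that vertex at time $s+j\tau$ with probability at least $\pi_0/2$. It then completes all excursions of WIPE within 39 steps, and their product has norm at most $1-\alpha$. All other factors have norm at most one. So the product over each window of length $j\tau+39$ has conditional expected norm at most $1-\alpha\pi_0/2$. Multiply over successive windows. $\square$

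These products have norm at most one, so the same bound holds for their squared norms.

### C.4 Proof of Theorem 3

**Part (i):** By stationarity,
$$\mathbf E\langle\phi_t-\gamma\phi_t',\theta\rangle^2=2\|\theta\|_Q^2-(1-\gamma^2)\,\mathbf E\langle\phi_t,\theta\rangle^2\le2\|\theta\|_Q^2.$$
Since $\|\phi_t\|^2\le5$, independence gives
$$\mathbf E\|\theta_t\|^2\le\mathbf E\|\theta_{t-1}\|^2-(2\alpha-10\alpha^2)\,\mathbf E\|\theta_{t-1}\|_Q^2.$$
For $\alpha\le1/10$ this yields $\sum_t\mathbf E\|\theta_t\|_Q^2\le1/\alpha$, and Jensen's inequality gives the claim.

**Part (ii):** By Lemma 7(ii), $-1\le\eta_t\le0$. So the multiplier in (8) lies in $[0,1-\alpha\mu k_t]$. For $s\ge t_0$, its product over $(s,t]$ is at most $Ce^{-\alpha\mu(t-s)}$ on every path.

Put $D_t=(\mathbf E|\Delta_t|^2)^{1/2}$ and $Z_t=(\mathbf Ez_t^2)^{1/2}$. Unroll (8) and (9), treating the values at time $t_0$ as a bounded input. The input at time $s$ is $\mathcal F_s$-measurable, so Lemma 8 and Minkowski's inequality give
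$$\begin{aligned}
D_t&\le Ce^{-c\alpha t}+C\alpha\sum_{s<t}e^{-c\alpha(t-s)}(\rho D_s+\mu Z_s),\\
Z_t&\le Ce^{-\alpha\mu t}+C\alpha\rho\sum_{s<t}e^{-\alpha\mu(t-s)}(D_s+\mu Z_s).
\end{aligned} \tag{10}$$

Fix a finite horizon and let $\bar D=\alpha\sum_tD_t$ and $\bar Z=\alpha\mu\sum_tZ_t$, summed up to that horizon. Then (10) gives
$$\bar D\le C(1+\rho\bar D+\bar Z),\qquad\bar Z\le C(1+\rho\bar D+\rho\bar Z).$$
If $\rho_0$ is small enough in terms of $\tau$, it follows that $\bar D,\bar Z\le C$ for every horizon. Inserting this in (10) gives $D_t,Z_t\le C$. Hence
$$\sum_t(D_t^2+\mu Z_t^2)\le C/\alpha.$$

By (6), the last claim of Lemma 6 and $\ell^2\le\mu$, we have $\|\theta_t\|_Q^2\le C(|\Delta_t|^2+\mu z_t^2)$ for $t\ge t_0$. Earlier times contribute at most $C$ in total. So $\sum_t\mathbf E\|\theta_t\|_Q^2\le C/\alpha$, and Jensen's inequality gives the claim.

**Part (iii):** Since $\theta_t=(t+1)\hat\theta_t-t\hat\theta_{t-1}$ and $Q$ is SPD, a bounded $\mathrm{MSE}_t$ would imply
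$$\mathbf E\|\theta_t\|=O(t), \tag{11}$$
with a constant depending on the instance and realization. We contradict (11), first for $\alpha\le1/2$.

*The chain.* Take $W=(W_1,\dots,W_J)$ and $c_0$ from Lemma 7(iii), and let $\rho10^{J+1}<10^{-6}$. We define a chain that selects loops. It has one *background* state for each of the nine loops other than PAY. It also has *script* states $1,\dots,J+1$, which select $W_1,\dots,W_J$ and PAY.

Give script state $j$ the weight $\varpi(j)=\rho10^{J+1-j}$. Give each background state the probability of its loop under $P_\rho$'s defining walk, minus the weights of the script states that select the same loop. These weights are positive and sum to one, and each loop receives its prescribed total probability.

Let $\nu$ be $\varpi$ conditioned on the background states and script state $1$. From script state $j\le J$, the chain moves to $j+1$ with probability $1/10$. In all other cases it draws its next state from $\nu$. The law $\varpi$ is stationary. Indeed, $\varpi(j+1)=\varpi(j)/10$, and the mass redrawn from $\nu$ is $1-\sum_{j\ge2}\varpi(j)$, which is the $\varpi$-mass of the support of $\nu$.

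Let $X_t$ consist of the selecting state and the position within the selected loop. Each such pair has stationary probability proportional to the weight of its selecting state. So $X_t$ is a trajectory realization of $P_\rho$.

Let $\iota$ be the state of $X_t$ that executes IDLE. From any state, the current loop ends within 2484 steps, and $\nu(\text{IDLE})\ge1-10^{-5}$. Therefore
$$\mathbf P(X_{s+2500}=\iota\mid\mathcal F_s)\ge0.9\,(1-10^{-5})^{2500}\ge3/4. \tag{12}$$
It follows that $\iota$ has stationary probability at least $3/4$ and that the mixing time is at most 2500.

*Growth.* Take $\theta_0=(0,1)$, so that $q$ stays zero, and condition on $X_0=\iota$. Then $t_0=0$ and $\Delta_0=0$. Both (11) and Lemma 8 remain valid under this conditioning.

Let $I_t$ indicate that a pay excursion ends at time $t$. Every PAY loop is immediately preceded by $W$, so $\eta_t\ge c_0I_t$. Let $H$ be the number of edges in $W$ plus 2504. By (12), for $t\ge H$,
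$$\mathbf E[I_t\mid\mathcal F_{t-H}]\ge\tfrac34\,\nu(1)\,10^{-J}\ge\tfrac34\rho. \tag{13}$$

For $\sigma\in(0,1)$, put $\mathcal Z=\sum_t\sigma^t\mathbf E|z_t|$ and $\mathcal D=\sum_t\sigma^t\mathbf E|\Delta_t|$. Both are finite by (11), and $\mathcal Z\ge1$. By (9) and Lemma 8, $\mathcal D\le C(\rho\mathcal D+\mu\mathcal Z)$. Hence $\mathcal D\le C\mu\mathcal Z$ for small $\rho$. Then (8) gives
$$\sum_{t\ge1}\sigma^t\,\mathbf E|z_t-z_{t-1}|\le C\rho^9\mathcal Z.$$
Comparing $z_{t-1}$ with $z_{t-H}$ and using (13), we obtain
$$\sum_{t\ge1}\sigma^t\,\mathbf E\big[I_t|z_{t-1}|\big]\ge\big(\tfrac34\rho\,\sigma^H-CH\rho^9\big)\mathcal Z. \tag{14}$$

Equation (8) also gives
$$|z_t|-|z_{t-1}|\ge12\alpha^2c_0\rho^9I_t|z_{t-1}|-C(\mu|z_{t-1}|+\rho|\Delta_{t-1}|).$$
Multiply by $\sigma^t$, take expectations and sum over $t\ge1$. The left side becomes $(1-\sigma)\mathcal Z-1$. Using (14) and dividing by $\mathcal Z$,
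$$1-\sigma\ \ge\ 9\alpha^2c_0\,\rho^{10}\sigma^H-CH\rho^{11}.$$
Neither $c_0$ nor $H$ depends on $\rho$. Choose $\rho$ small enough that $CH\rho<9\alpha^2c_0$. Letting $\sigma\to1$ then gives a contradiction.

*Large stepsizes.* If $\alpha>1/2$, take any $\rho$ and use the walk that defines $P_\rho$. The argument for (12), with home in place of $\iota$, bounds its mixing time by 2500. Start from $q=1$, with all other coordinates zero. Each WIPE multiplies $|q|$ by $4\alpha-1>1$, and WIPE occurs with positive limiting frequency almost surely. So $|q|$ grows exponentially almost surely, and Fatou's lemma contradicts (11). $\square$
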